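# Exact Coordination Control of Discrete Event Systems under Cyber Attacks: Existence and Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordination control of modular discrete event systems under sensor and actuator attacks. Sensor attacks follow the ALTER model with regular attack languages, and the local sites share one coordinator alphabet. The aim is to make the large language of the closed loop equal to a prefix-closed regular specification. Wang, Komenda and Lin characterized solvability for two sites under the extra requirement that each local closed loop stay inside the projection of the specification. We remove this requirement and give a necessary and sufficient condition for any number of sites. We then fix the coordinator alphabet and the set of sites exposed to sensor attacks, and show that the problem is decidable in exactly four cases. In these cases finite-state supervisors suffice. In all others the problem is $\Sigma^1_1$-complete, and it is $\Pi^0_1$-complete for finite attack languages. A second dichotomy is proved for fixed static replacement and deletion attacks on private events.

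*Key words:* discrete event systems; coordination control; cyber attacks; decidability.

## 1 Introduction

A single supervisor can achieve a prefix-closed specification exactly when the specification is controllable [9] and observable [6]. For several supervisors acting in conjunction, co-observability takes the place of observability [10]. Coordination control [5] treats modular plants by sharing a set of coordinator events among the sites and working with projections of the specification.

Zheng, Shu and Lin [17] extended the centralized theory to cyber attacks (CA). In their ALTER model, an attacker may replace an event by any string of a given attack language. The closed loop is described by its large language, an upper bound on the behavior under attack. A specification is the large language of some closed loop if and only if it is CA-controllable and CA-observable. A test for CA-observability is given in [18], and deterministic and nonblocking control are treated in [7]. These works concern one supervisor.

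The closest work to ours is by Wang, Komenda and Lin [14]. Their main result, Theorem 3, characterizes the existence of two local supervisors with

$$L_a((\mathcal S_1^a\wedge\mathcal S_2^a)/G)=K\qquad\text{and}\qquad L_a(\mathcal S_i^a/G_i)\subseteq P_i(K),\quad i=1,2. \tag{1}$$

The conditions are conditional decomposability of $K$, together with CA-controllability and CA-observability of each $P_i(K)$. The inclusions in (1) are not needed for the closed loop to equal $K$. They prevent a site that is being deceived from relying on a site that is not, and so they exclude simple solutions (Section 6.1).

We consider the equality alone, for a prefix-closed regular $K$ and $n\ge2$ sites sharing one coordinator alphabet. The results are as follows.

1. $K$ is achievable if and only if it is conditionally decomposable, CA-controllable and *CA-assignable* (Theorem 1). The last condition asks that certain regular sets of coordinator strings can be divided among the sites.
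2. If all sites but one have attacks with a known *witness*, the division can be computed and finite-state supervisors suffice (Theorem 2). Static optional deletions and all-out attacks have witnesses. The remaining site may suffer any ALTER attack with regular attack languages.
3. For a fixed coordinator alphabet and a fixed set of exposed sites, the problem is either decidable or $\Sigma^1_1$-complete, and we determine which (Theorem 3). In particular, no condition that quantifies only over strings, as CA-observability and co-observability do, characterizes achievability in general.
4. For fixed static replacement and deletion attacks on private events, a finite test on the attack languages separates the decidable cases from the undecidable ones (Theorem 4).

Decentralized control is known to be undecidable with marked or infinite behaviors [11, 12]. Yin [16] recently proved undecidability for exclusive-or fusion and contrasted it with the decidable conjunctive rule. Our lower bounds use the conjunctive rule and prefix-closed languages. They are related to undecidable coloring and homomorphism problems on automatic structures [2, 4], which also encode configuration graphs of machines. The arithmetic coding that we use is due to Minsky [8] and Conway [3].

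Section 2 fixes the model. Section 3 proves the existence theorem, and Section 4 gives a design procedure. Section 5 contains the two dichotomies, and Section 6 presents two examples.

## 2 Modular Discrete Event Systems under Cyber Attacks

### 2.1 Plants and specifications

The plant is $G=G_1\|\cdots\|G_n$, where $n\ge2$ and $G_i$ is a finite deterministic automaton over $\Sigma_i$. We assume

$$\Sigma_i\cap\Sigma_j=\Sigma_0\qquad(i\ne j).$$

For $n=2$ this is no restriction. For larger $n$ it holds once the coordinator events, which include all shared events, have been added to every local alphabet. Events of $\Sigma_0$ are *coordinator events*, and the other events of $\Sigma=\bigcup_i\Sigma_i$ are *private*. Let $I(\sigma)=\{i\in\{1,\dots,n\}:\sigma\in\Sigma_i\}$.

We write $P_i$ for the projection onto $\Sigma_i^*$, $0\le i\le n$, and an overline for prefix closure. Put $L_i=L(G_i)$ and $L=L(G)=\|_{i=1}^nL_i$. The specification $K\subseteq L$ is nonempty, regular and (prefix) closed. Put $K_i=P_i(K)$ for $0\le i\le n$. The language $K$ is *conditionally decomposable* if $K=\|_{i=1}^nK_i$.

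We often *glue* local strings. If $u_i\in\Sigma_i^*$, $1\le i\le n$, all have the same projection to $\Sigma_0^*$, then some $s\in\Sigma^*$ satisfies $P_i(s)=u_i$ for all $i$. To obtain $s$, concatenate the private segments of the $u_i$ in each gap of the common coordinator string.

### 2.2 Attacks and the large language

Let $\Sigma_o$ be the set of observable events, $P$ the projection onto $\Sigma_o^*$, and $\Sigma_{i,o}=\Sigma_i\cap\Sigma_o$. Each transition $tr$ of $G_i$ carries a nonempty regular language $A_{i,tr}\subseteq\Sigma_{i,o}^*$. If its event $\sigma$ is unobservable or is not attacked, then $A_{i,tr}=\{P(\sigma)\}$.

For $u\in L_i$, let $\Phi_i(u)$ be the concatenation of these languages along the path of $u$. After $s\in L$, site $i$ receives a string of $\Phi_i(P_i(s))$. This is the model of [14] with its Assumption 1. The attack is *static* if $A_{i,tr}$ depends only on the event $\sigma$. We then write $A_{i,\sigma}$ and extend $\Phi_i$ to all of $\Sigma_i^*$.

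For languages $X\subseteq L_i$ and $W\subseteq\Sigma_{i,o}^*$, put

$$\Phi_i(X)=\bigcup_{u\in X}\Phi_i(u),\qquad \Phi_i^{-1}(W)=\{u\in L_i:\Phi_i(u)\cap W\neq\emptyset\}.$$

Since $\Phi_i$ is realized by a finite transducer, both operations effectively preserve regularity.

Let $\Sigma_c$ be the set of controllable events, and let $\Sigma_c^a\subseteq\Sigma_c$ contain those whose control commands can be reversed by an attacker. We call the events of $\Sigma_s=\Sigma_c\setminus\Sigma_c^a$ *secure*.

A local supervisor is a map $\mathcal S_i:\Sigma_{i,o}^*\to2^{\Sigma_i}$ that always enables the uncontrollable events. It is *finite-state* if $\{w:\sigma\in\mathcal S_i(w)\}$ is regular for every $\sigma$. Site $i$ *blocks* $\sigma$ at $u$ if $\sigma\notin\mathcal S_i(w)$ for all $w\in\Phi_i(u)$.

The large language $L_a=L_a((\mathcal S_1^a\wedge\cdots\wedge\mathcal S_n^a)/G)$ contains $\varepsilon$, and $s\sigma\in L_a$ if and only if

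$$s\in L_a,\quad s\sigma\in L,\quad\text{and}\quad\big(\sigma\notin\Sigma_s\ \text{ or no } i\in I(\sigma)\text{ blocks }\sigma\text{ at }P_i(s)\big). \tag{2}$$

For $n=2$ this is the definition in [14, Section 3.3], because an attacker can always enable an event of $\Sigma_c^a$. As there, the observations of different sites are corrupted independently. We call $K$ *achievable* if $L_a=K$ for some local supervisors.

Following [17], $K$ is *CA-controllable* if $K(\Sigma\setminus\Sigma_s)\cap L\subseteq K$.

## 3 Existence of Local Supervisors under Cyber Attacks

### 3.1 Forced and optional disablements

For $i\in I(\sigma)$, define

$$\begin{aligned}
E_{i,\sigma}&=\{u:u\sigma\in K_i\},\\
B_{i,\sigma}&=\{u\in K_i:u\sigma\in L_i\setminus K_i\},\\
F_{i,\sigma}&=\{u\in B_{i,\sigma}:P_0(u\sigma)\in K_0\}.
\end{aligned}$$

For $\sigma\in\Sigma_0$, define

$$T_\sigma=\Big\{t\in\bigcap_{i=1}^nP_0(B_{i,\sigma}):t\sigma\notin K_0\Big\}.$$

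For private $\sigma$, put $T_\sigma=\emptyset$ and note that $F_{i,\sigma}=B_{i,\sigma}$. All these languages are effectively regular.

Call $s$ *critical for* $\sigma$ if $s\in K$ and $s\sigma\in L\setminus K$. The next lemma shows that site $i$ is forced to act on $F_{i,\sigma}$, while on $T_\sigma$ there is a choice of site.

**Lemma 1.** *Let $K$ be conditionally decomposable.*

*(a) If $u\in F_{i,\sigma}$, then some $s$ critical for $\sigma$ satisfies $P_i(s)=u$ and $P_j(s)\in E_{j,\sigma}$ for all $j\in I(\sigma)\setminus\{i\}$.*

*(b) If $t\in T_\sigma$, and $u_i\in B_{i,\sigma}$ and $P_0(u_i)=t$ for all $i$, then some $s$ critical for $\sigma$ satisfies $P_i(s)=u_i$ for all $i$.*

*(c) If $s$ is critical for $\sigma$, then either $P_i(s)\in F_{i,\sigma}$ for some $i\in I(\sigma)$, or $P_0(s)\in T_\sigma$ and $P_i(s)\in B_{i,\sigma}$ for all $i$.*

*Proof:* (a) If $\sigma$ is private, any $s\in K$ with $P_i(s)=u$ will do. Let $\sigma\in\Sigma_0$. Since $P_0(u)\sigma\in K_0$ and $K$ is closed, there is $s'\sigma\in K$ with $P_0(s')=P_0(u)$. Glue $u$ and the strings $P_j(s')\in E_{j,\sigma}$, $j\ne i$, to obtain $s$. Then $s\in\|_jK_j=K$ and $s\sigma\in L$. Also $s\sigma\notin K$, because $u\sigma\notin K_i$.

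(b) Glue the $u_i$ to obtain $s$. Again $s\in K$ and $s\sigma\in L$. Since $t\sigma\notin K_0$, we have $s\sigma\notin K$.

(c) By decomposability, $P_i(s\sigma)\notin K_i$ for some $i\ge1$. Then $i\in I(\sigma)$ and $P_i(s)\in B_{i,\sigma}$. If $P_0(s\sigma)\in K_0$, then $P_i(s)\in F_{i,\sigma}$. Otherwise $\sigma\in\Sigma_0$, and $P_j(s)\sigma\in L_j\setminus K_j$ for every $j$, which gives the second alternative. ∎

By Lemma 1, a conditionally decomposable $K$ is CA-controllable if and only if $T_\sigma$ and all $F_{i,\sigma}$ are empty for every $\sigma\notin\Sigma_s$.

### 3.2 The existence theorem

A set $X\subseteq L_i$ *covers* $u\in L_i$ if $\Phi_i(u)\subseteq\Phi_i(X)$. A site that blocks an event on all of $X$ also blocks it at every string covered by $X$. For $Z\subseteq T_\sigma$, put

$$R_{i,\sigma}(Z)=F_{i,\sigma}\cup\{u\in B_{i,\sigma}:P_0(u)\in Z\}.$$

**Definition 1.** A set $Z\subseteq T_\sigma$ is *admissible for site $i$* if $R_{i,\sigma}(Z)$ covers no string of $E_{i,\sigma}$. An *assignment for $\sigma$* is a family $(Z_{i,\sigma})_{i\in I(\sigma)}$ with union $T_\sigma$ in which each $Z_{i,\sigma}$ is admissible for site $i$. The language $K$ is *CA-assignable* if every $\sigma\in\Sigma_s$ has an assignment.

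Subsets of admissible sets are admissible. The empty set may fail to be admissible, because of $F_{i,\sigma}$. Admissibility is equivalent to

$$E_{i,\sigma}\subseteq\Phi_i^{-1}\big(\Sigma_{i,o}^*\setminus\Phi_i(R_{i,\sigma}(Z))\big), \tag{3}$$

so it is decidable for regular $Z$. This is essentially the test for CA-observability in [18].

**Theorem 1.** *In the setting of Section 2, $K$ is achievable if and only if it is conditionally decomposable, CA-controllable and CA-assignable. In that case, any choice of assignments gives supervisors that achieve $K$, namely*

$$\mathcal S_i(w)=\Sigma_i\setminus\{\sigma\in\Sigma_s\cap\Sigma_i:w\in\Phi_i(R_{i,\sigma}(Z_{i,\sigma}))\}. \tag{4}$$

*Moreover, $K$ is achievable by finite-state supervisors if and only if the three conditions hold with all sets $Z_{i,\sigma}$ regular.*

*Proof:* (IF) Under (4), site $i$ blocks $\sigma\in\Sigma_s$ at $u$ exactly when $R_{i,\sigma}(Z_{i,\sigma})$ covers $u$. Both $K$ and $L_a$ are closed sublanguages of $L$ containing $\varepsilon$. By induction on length, it is enough to show that $s\sigma\in K\Leftrightarrow s\sigma\in L_a$ whenever $s\in K\cap L_a$ and $s\sigma\in L$.

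*Case 1:* $\sigma\notin\Sigma_s$. Then $s\sigma\in K$ by CA-controllability, and $s\sigma\in L_a$ by (2).

*Case 2:* $\sigma\in\Sigma_s$ and $s\sigma\in K$. Then $P_i(s)\in E_{i,\sigma}$ for all $i\in I(\sigma)$. By admissibility no site blocks, so $s\sigma\in L_a$.

*Case 3:* $\sigma\in\Sigma_s$ and $s\sigma\notin K$. The sets $Z_{i,\sigma}$ have union $T_\sigma$, so Lemma 1(c) gives $P_i(s)\in R_{i,\sigma}(Z_{i,\sigma})$ for some $i$. This site blocks, so $s\sigma\notin L_a$.

If the sets $Z_{i,\sigma}$ are regular, then the supervisors (4) are finite-state.

(ONLY IF) Suppose $L_a=K$. CA-controllability follows from (2). If $u\in E_{i,\sigma}$, then some $s\sigma\in K=L_a$ satisfies $P_i(s)=u$. Hence

$$\text{site }i\text{ does not block }\sigma\in\Sigma_s\text{ at any string of }E_{i,\sigma}. \tag{5}$$

The inclusions $K\subseteq\|_iK_i\subseteq L$ always hold. Let $s\sigma\in\|_iK_i$ and assume inductively that $s\in K$. Then $P_i(s)\in E_{i,\sigma}$ for all $i\in I(\sigma)$, so (2) and (5) give $s\sigma\in L_a=K$. Thus $K$ is conditionally decomposable, and Lemma 1 applies.

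Fix $\sigma\in\Sigma_s$. At every critical string some site must block $\sigma$. By Lemma 1(a) and (5), site $i$ blocks $\sigma$ on all of $F_{i,\sigma}$.

Let $X_i=\Phi_i^{-1}(\{w:\sigma\in\mathcal S_i(w)\})$ be the set of strings at which site $i$ does not block $\sigma$, and put

$$Z_{i,\sigma}=T_\sigma\setminus P_0(B_{i,\sigma}\cap X_i).$$

Site $i$ blocks $\sigma$ on $R_{i,\sigma}(Z_{i,\sigma})$, and hence at every string covered by this set. By (5), $Z_{i,\sigma}$ is admissible.

Suppose some $t\in T_\sigma$ belongs to no $Z_{i,\sigma}$. For each $i$, choose $u_i\in B_{i,\sigma}\cap X_i$ with $P_0(u_i)=t$. Lemma 1(b) gives a critical string at which no site blocks, a contradiction. So the sets $Z_{i,\sigma}$ form an assignment. They are regular if the supervisors are finite-state. ∎

In our notation, the local conditions of [14, Theorem 3] say that $B_{i,\sigma}=\emptyset$ for $\sigma\notin\Sigma_s$, and that the whole of $B_{i,\sigma}$ covers no string of $E_{i,\sigma}$. They therefore make all of $T_\sigma$ admissible for both sites. Theorem 1 needs only one site for each string of $T_\sigma$. It also shows that decomposability is necessary without the inclusions in (1), as it is in the absence of attacks [15].

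## 4 Design of Local Supervisors under Cyber Attacks

A union of admissible sets need not be admissible, since several strings may cover together what none covers alone. The following property rules this out.

**Definition 2.** Choose a string $\omega_{tr}\in A_{i,tr}$ for each transition of $G_i$, and let $\omega(u)$ be the concatenation of the chosen strings along $u$. The choice is a *witness* for site $i$ if

$$\omega(u)\in\Phi_i(u')\ \Longrightarrow\ \Phi_i(u)\subseteq\Phi_i(u')\qquad\text{for all }u,u'\in L_i.$$

**Proposition 1.** *Site $i$ has a witness in each of the following cases.*

*(a) Every $A_{i,tr}$ is a singleton. This includes sites without sensor attacks.*

*(b) The attack is static, and $\sigma\in A_{i,\sigma}$ and $\Phi_i(A_{i,\sigma})\subseteq A_{i,\sigma}$ for all $\sigma\in\Sigma_{i,o}$.*

*Proof:* In case (a), $\Phi_i(u)=\{\omega(u)\}$. In case (b), take $\omega(u)=P(u)$. Let $u'=\sigma_1\cdots\sigma_m$ and $P(u)=w_1\cdots w_m$ with $w_j\in A_{i,\sigma_j}$. Then

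$$\Phi_i(u)=\Phi_i(P(u))=\Phi_i(w_1)\cdots\Phi_i(w_m)\subseteq\Phi_i(u').\qquad∎$$

Case (b) includes every static mixture of unattacked events, optional deletions $A_{i,\sigma}=\{\sigma,\varepsilon\}$, and all-out attacks $A_{i,\sigma}=\Sigma_{i,o}^*$.

Suppose that witnesses $\omega_2,\dots,\omega_n$ are given for sites $2,\dots,n$. Supervisors are designed as follows.

*Step 1.* Test conditional decomposability and CA-controllability, and compute the languages of Section 3.1.

*Step 2.* For $\sigma\in\Sigma_s\cap\Sigma_0$ and $i\ge2$, compute

$$M_{i,\sigma}=P_0\big(B_{i,\sigma}\cap\Phi_i^{-1}(\omega_i(E_{i,\sigma}))\big),\qquad Z_{i,\sigma}=T_\sigma\setminus M_{i,\sigma}.$$

Put $Z_{1,\sigma}=T_\sigma\setminus\bigcup_{i\ge2}Z_{i,\sigma}$. For private $\sigma\in\Sigma_s$ and $i\in I(\sigma)$, put $Z_{i,\sigma}=\emptyset$.

*Step 3.* Test each $Z_{i,\sigma}$ for admissibility by (3).

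*Step 4.* Construct the supervisors (4).

Every step is effective, because each $\omega_i$ is realized by a finite transducer.

**Theorem 2.** *Let sites $2,\dots,n$ have given witnesses, and let site 1 have arbitrary regular attack languages. Then $K$ is achievable if and only if the tests in Steps 1 and 3 succeed. In that case, Step 4 yields finite-state supervisors that achieve $K$.*

*Proof:* (IF) The sets of Step 2 form regular assignments, so Theorem 1 applies.

(ONLY IF) By Theorem 1, Step 1 succeeds and each $\sigma\in\Sigma_s$ has an assignment $(Z'_{i,\sigma})$. For private $\sigma$, this assignment is the one of Step 2.

Let $\sigma\in\Sigma_s\cap\Sigma_0$ and $i\ge2$. By Definition 2, a set $X$ covers $u$ if and only if $\omega_i(u)\in\Phi_i(X)$. Hence $Z$ is admissible for site $i$ if and only if $R_{i,\sigma}(Z)$ is disjoint from $\Phi_i^{-1}(\omega_i(E_{i,\sigma}))$. Equivalently, $\emptyset$ is admissible and $Z\cap M_{i,\sigma}=\emptyset$.

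Since $Z'_{i,\sigma}$ is admissible, it follows that $Z_{i,\sigma}$ is admissible and contains $Z'_{i,\sigma}$. Therefore $Z_{1,\sigma}\subseteq Z'_{1,\sigma}$, and $Z_{1,\sigma}$ is admissible too. ∎

## 5 Decidability of Coordination Control under Cyber Attacks

In this section, $\Sigma^0_1$, $\Pi^0_1$ and $\Sigma^1_1$ denote the usual classes of the arithmetical and analytical hierarchies. Hardness refers to many-one reductions.

### 5.1 Clause systems

A *family* is a sequence $(C_j)_{j\ge0}$ of sets of positive integers, called *clauses*, of one of two types:

$$\begin{aligned}
\text{finite type:}\quad&C_j=\{\alpha_1j+\beta_1,\dots,\alpha_pj+\beta_p\},\\
\text{infinite type:}\quad&C_j=\{\alpha j+\beta+\gamma l:l\ge1\}.
\end{aligned}$$

Here $p\ge1$, all coefficients are nonnegative integers, and the $\beta$'s are positive.

A *clause system* is a pair $(\mathcal C_1,\mathcal C_2)$ of nonempty finite sets of families. A *solution* is a pair $(Y_1,Y_2)$ with union $\{1,2,\dots\}$ such that no clause of a family in $\mathcal C_i$ is contained in $Y_i$. The solution is *periodic* if both sets are ultimately periodic.

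We use two-counter machines with locations $1,\dots,N$, started at location 1 with both counters zero. An instruction does one of four things:

- it increments a counter and jumps;
- it branches on whether a counter is zero, decrementing the counter if it is not;
- it chooses between two distinct locations;
- it halts.

For machines without choice, halting is $\Sigma^0_1$-complete [8]. For machines with choice, the existence of a run that visits location 1 infinitely often is $\Sigma^1_1$-hard [1]. The instructions used in [1] are directly simulated by ours.

**Lemma 2.** *(a) Existence of a solution of a clause system is $\Sigma^1_1$-hard. For systems with only families of finite type, (b) existence of a solution is $\Pi^0_1$-hard, and (c) existence of a periodic solution is $\Sigma^0_1$-hard.*

*Proof:* Given a machine, write each integer $m>N$ as $Ny+q$ with $y\ge1$ and $1\le q\le N$. Regard $q$ as the location, and the exponents of 2 and 3 in $y$ as the counters. Write $m\to m'$ if $m'=Ny'+q'$ results from executing instruction $q$ and also multiplying $y$ by 5. Then

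$$y'/y\in\{10,\ 15,\ 5/2,\ 5/3,\ 5\},$$

so $m'>m$. The paths from $m_0=N+1$ correspond to the runs of the machine, and the exponent of 5 counts the steps.

Take Boolean variables $x_m$ for $m>N$, and consider these disjunctions:

- (C1) $x_{m_0}$;
- (C2) $\neg x_m\vee\bigvee_{m'\to m}x_{m'}$, for $m\ne m_0$;
- (C3) $\neg x_m\vee\bigvee_{m\to m'}x_{m'}$, for non-halting $m$;
- (C4) $\neg x_m\vee\neg x_{m'}\vee\neg x_{m''}$, for $m$ with two successors $m'\neq m''$;
- (C5) $\neg x_m$, for halting $m$;
- (C6) $\bigvee_{l\ge1}x_{N(j+l)+1}$, for $j\ge0$.

Let $X=\{m:x_m\text{ is true}\}$. We claim that (C1)–(C4) hold if and only if $X$ is the vertex set of a maximal path from $m_0$.

Suppose they hold. By (C2) and induction on $m$, every element of $X$ is reached from $m_0$ inside $X$. By (C3) and (C4), every non-halting element of $X$ has exactly one successor in $X$. Together with (C1), this shows that $X$ is such a path. Conversely, a maximal path satisfies (C1)–(C3). It satisfies (C4) because two successors of one vertex have the same exponent of 5, while distinct vertices of a path do not. This proves the claim.

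Number the literal $x_m$ by $2m$ and the literal $\neg x_m$ by $2m+1$. Then (C1) is a family of finite type and (C6) is a family of infinite type.

For the other disjunctions, fix $q$ and $\rho\in\{1,\dots,30\}$, and let $y=30j+\rho$. Which steps leave or enter $Ny+q$ depends only on $q$ and on the divisibility of $y$ by 2, 3 and 5. It is therefore independent of $j$. The other endpoint of each such step has the form $\alpha j+\beta$ with positive integers $\alpha,\beta$. So (C2)–(C5) form finitely many families of finite type. In (C2) with $q=\rho=1$, we replace $j$ by $j+1$ to omit $m_0$.

Put the family $\{2m,2m+1\}$, $m>N$, into both $\mathcal C_1$ and $\mathcal C_2$. In any solution, $Y_1$ then contains exactly one literal of each complementary pair, and $Y_2$ contains exactly the other. Read $Y_1$ as the set of true literals. Adding a disjunction to $\mathcal C_2$ now requires precisely that it be satisfied.

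For (a), add (C1)–(C4) and (C6). A solution exists if and only if some run visits location 1 infinitely often.

For (b), take a machine without choice and add (C1)–(C5). A solution exists if and only if the machine does not halt.

For (c), take a machine without choice and add (C1)–(C4). The set $X$ is then unique. If the machine halts, $X$ is finite and a periodic solution exists. Otherwise $X$ is infinite, and its gaps are unbounded because $y'\ge5y/3$. Then $X=\{m>N:2m\in Y_1\}$ is not ultimately periodic, so neither is $Y_1$. ∎

### 5.2 From clause systems to plants

Consider a static attack at site $i$ on a set $\Gamma_i$ of private observable events, with attack languages contained in $\Gamma_i^*$. A *split* consists of strings $g,b_1,\dots,b_r\in\Gamma_i^*$, with $r\ge2$, such that

$$\Phi_i(g)\subseteq\Phi_i(b_1)\cup\cdots\cup\Phi_i(b_r)$$

and no term of the union can be omitted. For example, suppose a three-level reading may be raised by one level:

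$$A_{i,a_1}=\{a_1,a_2\},\qquad A_{i,a_2}=\{a_2,a_3\},\qquad A_{i,a_3}=\{a_3\}. \tag{6}$$

Then $g=a_2$, $b_1=a_1$, $b_2=a_3$ is a split.

**Lemma 3.** *Let $\sigma\in\Sigma_0\cap\Sigma_s$, and let $h,d\in\Sigma_0$ be distinct; $\sigma$ may be one of them. Assume that attacks are static and that sites 1 and 2 have splits. Assume also that, at every site, $d$ is unattacked and $A_{i,h}$ is $\{\varepsilon\}$ or $\{h,\varepsilon\}$.*

*From a clause system one can compute local plants and a specification $K$, using additional private observable events, such that:*

*(a) $K$ is achievable if and only if the system has a solution;*

*(b) $K$ is achievable by finite-state supervisors if and only if the system has a periodic solution.*

*All attacks remain static. If all families have finite type, none of the additional events is attacked.*

*Proof:* **Construction.** At site $i\in\{1,2\}$, add unattacked private events $z,\#,\diamond,e_0$, and one such event $e_f$ for each $f\in\mathcal C_i$. The two sites use separate copies. Let $g,b_1,\dots,b_r$ be the split of site $i$.

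If $f$ has finite type with $p$ terms, put $g_f=(g\#)^p$. Divide the $r^p\ge p$ strings $b_{l_1}\#\cdots b_{l_p}\#$ into nonempty sets $D_1,\dots,D_p$, and put

$$V_f=\{e_fh^{\beta_k}(h^{\alpha_k}z)^jb:\ j\ge0,\ 1\le k\le p,\ b\in D_k\}.$$

If $f$ has infinite type, use new private events $\mu,\nu$ with $A_{i,\mu}=\nu^+$ and $A_{i,\nu}=\{\nu\}$. Put $g_f=\mu$ and

$$V_f=\{e_fh^{\beta}(h^{\alpha}z)^j(h^\gamma\nu)^l:\ j\ge0,\ l\ge1\}.$$

For $i\in\{1,2\}$, let $V_i=e_0h^+\cup\bigcup_{f\in\mathcal C_i}V_f$ and $W_i=\bigcup_{f\in\mathcal C_i}e_fz^*g_f$. These sets are disjoint, since only strings of $V_i$ contain $h$. Define

$$L_i=\overline{(V_i\cup W_i)\,d\diamond\sigma},\qquad K_i'=L_i\setminus V_i\,d\diamond\sigma.$$

For $i\ge3$, define $L_i=\overline{h^*d\sigma}$ and $K_i'=L_i\setminus h^+d\sigma$. All these languages are regular and closed. Put $K=\|_iK_i'$.

Every $K_i'$ has the coordinator projection $\overline{h^+d\cup\{d\sigma\}}$. By gluing, $P_i(K)=K_i'$, so $K$ is conditionally decomposable. For $\tau\ne\sigma$, all $B_{i,\tau}$ are empty. Hence $K$ is CA-controllable, and each secure $\tau\neq\sigma$ has the empty assignment. For $\sigma$ we have $F_{i,\sigma}=\emptyset$ and $T_\sigma=h^+d$.

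**Admissible sets.** If $i\ge3$, every string $h^md$ covers $d\in E_{i,\sigma}$. So the empty set is the only admissible set for these sites.

Let $i\in\{1,2\}$ and $Z=\{h^md:m\in Y\}$. Then $R=R_{i,\sigma}(Z)$ consists of the strings $vd\diamond$, $v\in V_i$, in which the number of occurrences of $h$ belongs to $Y$. Every observation of such a string ends in $\diamond$, and $\diamond$ cannot be forged. Thus the only strings of $E_{i,\sigma}$ that $R$ might cover are

$$u=e_fz^jg_fd\diamond,\qquad\text{with}\qquad\Phi_i(u)=e_fz^j\,\Phi_i(g_f)\,P(d)\diamond.$$

These observations contain no $h$, and they determine $f$ and $j$. An observation of $R$ can therefore match one of them only if every $h$ is erased and $f$ and $j$ agree. Hence $R$ covers $u$ if and only if

$$\Phi_i(g_f)\subseteq\bigcup_{k:\ \alpha_kj+\beta_k\in Y}\Phi_i(D_k) \tag{7}$$

for finite type, or $\nu^+\subseteq\{\nu^l:\alpha j+\beta+\gamma l\in Y\}$ for infinite type. The latter inclusion says that the clause $C_j$ of $f$ is contained in $Y$.

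Inclusion (7) says the same. The $r^p$ strings together cover $g_f$. By the definition of a split, for each $l$ there is $w_l\in\Phi_i(g)$ that lies in $\Phi_i(b_l)$ and in no other $\Phi_i(b_{l'})$. The string $w_{l_1}\#\cdots w_{l_p}\#$ belongs to $\Phi_i(g_f)$, and among the $r^p$ strings only $b_{l_1}\#\cdots b_{l_p}\#$ produces it. So no $D_k$ can be omitted.

Thus $Z$ is admissible for site $i$ if and only if $Y$ contains no clause of $\mathcal C_i$. Assignments for $\sigma$ therefore correspond to solutions. Finally, $Z$ is regular if and only if $Y$ is ultimately periodic. Theorem 1 gives (a) and (b). ∎

### 5.3 Classification by architecture

An *architecture* consists of $n$, the alphabet $\Sigma_0$ with its observable and secure events, and a set $J\subseteq\{1,\dots,n\}$ of *exposed* sites. An instance supplies the private events with their attributes, the plants, the specification, and regular attack languages at the exposed sites. There are no sensor attacks outside $J$.

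**Theorem 3.** *For a fixed architecture, achievability is decidable if and only if at least one of the following holds:*

- *(D1) $|J|\le1$;*
- *(D2) $\Sigma_0\cap\Sigma_s=\emptyset$;*
- *(D3) $|\Sigma_0|\le1$;*
- *(D4) $J\ne\{1,\dots,n\}$ and $\Sigma_0\subseteq\Sigma_o$.*

*In these cases, finite-state supervisors can be computed for every achievable specification. For every other architecture:*

*(a) achievability is $\Sigma^1_1$-complete;*

*(b) achievability with finite attack languages is $\Pi^0_1$-complete;*

*(c) achievability by finite-state supervisors is $\Sigma^0_1$-complete, with or without the restriction to finite attack languages.*

*The lower bounds hold for static attacks.*

*Proof:* Conditional decomposability and CA-controllability are decidable. So is the existence of assignments for private events, by (3). It remains to consider $\sigma\in\Sigma_0\cap\Sigma_s$.

**Decidable cases.** Under (D1), renumber the sites and apply Proposition 1(a) and Theorem 2. Under (D2), nothing remains to be checked.

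Under (D3), $K_0$ is a closed subset of $\sigma^*$, so $|T_\sigma|\le1$. There are finitely many candidate assignments, and each is tested by (3).

Under (D4), take $i\notin J$. If an assignment exists, then $\emptyset$ is admissible for every site. We claim that $T_\sigma$ is then admissible for site $i$. Otherwise $P(u)=P(u')$ for some $u\in E_{i,\sigma}$ and $u'\in R_{i,\sigma}(T_\sigma)\setminus F_{i,\sigma}$. Coordinator events are observable, so $P_0(u)=P_0(u')\in T_\sigma$. This contradicts $P_0(u)\sigma\in K_0$. It is therefore enough to test the candidate that gives $T_\sigma$ to site $i$ and $\emptyset$ to the others.

In all four cases the assignments found are regular, so (4) gives finite-state supervisors.

**Upper bounds.** Admissibility of $Z$ is the statement

$$(\forall u\in E_{i,\sigma})\,(\exists w\in\Phi_i(u))\,(\forall u'\in R_{i,\sigma}(Z))\quad w\notin\Phi_i(u'),$$

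which is arithmetical in $Z$. Hence achievability is in $\Sigma^1_1$.

If the attack languages are finite, every $\Phi_i(u)$ is finite. A set is then admissible if and only if all its finite subsets are. By König's lemma, an assignment exists if and only if, for every $k$, the strings of $T_\sigma$ of length at most $k$ can be divided into sets admissible for the respective sites. This is decidable for each $k$, so the problem is in $\Pi^0_1$.

For (c), enumerate all tuples of finite automata and test whether their languages form assignments. By Theorem 1, the problem is in $\Sigma^0_1$.

**Lower bounds.** Suppose (D1)–(D4) all fail. Choose $\sigma\in\Sigma_0\cap\Sigma_s$. Renumber the sites so that $1,2\in J$, and give each of these two sites a private copy of attack (6).

If $\Sigma_0$ has an unobservable event, call it $h$. Otherwise every site is exposed, because (D4) fails. In that case choose any $h\in\Sigma_0$ and put $A_{i,h}=\{h,\varepsilon\}$ for all $i$. Finally, choose $d\in\Sigma_0\setminus\{h\}$ and leave it unattacked. Lemmas 2 and 3 give the three lower bounds. ∎

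The bounds (b) and (c) hold already for two sites and two coordinator events, with all events controllable and observable and no actuator attacks. One optional deletion and two copies of (6) suffice.

By (a), achievability is not an arithmetical property. The quantifier over sets in Definition 1 therefore cannot be replaced by quantifiers over strings applied to decidable predicates. Achievability by computable supervisors is arithmetical, so some achievable specifications cannot be achieved by computable supervisors.

### 5.4 Classification of replacement and deletion attacks

We now fix the attacks and let the architecture vary. Centralized control under replacement and deletion attacks was studied in [13].

Fix $n$ and disjoint finite sets $\Gamma_i$ of private observable events. For $a\in\Gamma_i$, fix a nonempty set $A_{i,a}\subseteq\Gamma_i\cup\{\varepsilon\}$, and put $A_{i,\varepsilon}=\{\varepsilon\}$. Call site $i$ *simple* if every $a\in\Gamma_i$ has some $\omega_a\in A_{i,a}$ such that

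$$\omega_a\in A_{i,b}\ \Longrightarrow\ A_{i,a}\subseteq A_{i,b}\qquad\text{for all }b\in\Gamma_i\cup\{\varepsilon\}. \tag{8}$$

**Theorem 4.** *Consider the instances whose only sensor attacks are these fixed static attacks. The coordinator events and any further private events are part of the input and may be unobservable. Achievability is decidable if at most one site is not simple, and it is $\Pi^0_1$-complete otherwise.*

*Proof:* Let site $i$ be simple, and put $\omega_a=P(a)$ for $a\in\Sigma_i\setminus\Gamma_i$. Then (8) holds for all $a\in\Sigma_i$ and $b\in\Sigma_i\cup\{\varepsilon\}$. Indeed, it is trivial for $a\notin\Gamma_i$. For $a\in\Gamma_i$ and $b\in\Sigma_i\setminus\Gamma_i$, the set $A_{i,b}$ either equals $A_{i,\varepsilon}$ or does not contain $\omega_a$.

We show that this choice is a witness. If $\omega_a=\varepsilon$, then (8) with $b=\varepsilon$ gives $A_{i,a}=\{\varepsilon\}$. Removing such events from $u$ changes neither $\omega(u)$ nor $\Phi_i(u)$. Let $a_1\cdots a_m$ be the string that remains. If $\omega(u)\in\Phi_i(u')$, then

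$$u'=v_0b_1v_1\cdots b_mv_m,\qquad\omega_{a_j}\in A_{i,b_j},\qquad\varepsilon\in\Phi_i(v_j),$$

for some events $b_j$ and strings $v_j$. By (8), $\Phi_i(u)\subseteq\Phi_i(u')$. Theorem 2 now gives the decidable case.

Let site $i$ not be simple. Then for some $a\in\Gamma_i$, every element of $A_{i,a}$ lies in a set $A_{i,b}$ that does not contain $A_{i,a}$. A minimal collection of such sets covering $A_{i,a}$ has at least two members, and so gives a split.

If two sites are not simple, apply Lemmas 2(b) and 3 with $\Sigma_0=\{h,d\}$, where $h$ is unobservable and $\sigma=d$ is secure. This proves $\Pi^0_1$-hardness. The upper bound is the one for finite attack languages in the proof of Theorem 3, which is uniform in the architecture. ∎

## 6 Illustrative Examples

In both examples, all events are observable and secure.

### 6.1 Two sites with complementary weaknesses

Let $\Sigma_1=\Sigma_2=\{a,b,\sigma\}$, and take

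$$L_1=L_2=\overline{\{\sigma,a\sigma,b\sigma\}},\qquad K=\{\varepsilon,\sigma,a,b\}.$$

The attacker may delete $a$ at site 1 and $b$ at site 2. We have $E_{i,\sigma}=\{\varepsilon\}$, $F_{i,\sigma}=\emptyset$ and $B_{i,\sigma}=T_\sigma=\{a,b\}$.

The empty string is covered by $\{a\}$ at site 1 and by $\{b\}$ at site 2. So neither projection is CA-observable, and (1) has no solution. The fallback supervisors of [14, Section 5] disable $\sigma$ initially and achieve only $\{\varepsilon,a,b\}$.

Step 2 of Section 4 gives $Z_{1,\sigma}=\{b\}$ and $Z_{2,\sigma}=\{a\}$, and both sets are admissible. Site 1 disables $\sigma$ after seeing $b$, and site 2 disables it after seeing $a$. The closed loop is $K$, whatever the attacker does.

### 6.2 Assignments as colorings

Let $(V,\mathcal E)$ be a finite simple graph with at least one vertex. Give all $n$ sites the alphabet $V\cup\mathcal E\cup\{\sigma\}$, and take

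$$L_i=\overline{(V\cup\mathcal E)\sigma},\qquad K=L\setminus V\sigma.$$

The attacker replaces each edge event by either of its endpoints. Then $E_{i,\sigma}=\mathcal E$, $F_{i,\sigma}=\emptyset$ and $T_\sigma=V$. A set of vertices is admissible exactly when it is independent.

By Theorem 1, $K$ is achievable if and only if the graph is $n$-colorable. The local conditions of [14] hold only when the graph has no edges. For a triangle and $n=2$, either site can handle any single critical string, yet $K$ is not achievable. Testing critical strings one at a time, as co-observability does, is therefore insufficient even for acyclic plants.

## 7 Conclusion

For prefix-closed regular specifications and a common coordinator alphabet, we characterized exact coordination control under ALTER attacks without constraints on the local closed loops. We determined the architectures for which the condition is decidable, and we classified the static replacement and deletion attacks on private events.

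Two questions remain open here. Our results do not classify fixed attack models with longer replacement strings that have neither a witness nor a split. They also do not cover the different model in which all sites must receive the same corrupted coordinator string.
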